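# Ridge Regularization Paths and the Rigidity of Random Graphs in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest dimension in which the random graph $G(n,p)$ is generically rigid. Counting edges bounds this dimension by about $d_*=n(1-\sqrt{1-p})$. Krivelevich, Lew and Michaeli conjectured that this bound is asymptotically attained whenever $np\gg\log n$, and Peled and Peleg confirmed the conjecture for $p=o(n^{-1/2})$. We prove it for all $p$. When $p$ is bounded away from one, we locate the dimension within $O_{\mathbb P}(d_*^{2/3})$. The proof treats a random graph as a subsample of the rows of a regression design. Its main step is a finite-sample inequality that replaces, for this design, the asymptotic path of Du and Patil between subsampling and ridge regularization. The same argument shows that a generic $n\times n$ matrix of rank $d$, with $\log n\ll d\le(1-c)n$, is determined by $(1+o(1))\,d(2n-d)$ random entries. It also gives the asymptotic maximum likelihood threshold of a random Gaussian graphical model.

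## 1 Introduction

A graph is $d$-rigid if, when its vertices are placed generically in $\mathbb R^d$, every continuous motion that preserves the edge lengths preserves all distances [2]. This notion and its variants decide whether points can be recovered from some of their distances, whether a low-rank matrix can be recovered from some of its entries [23], and how many samples are needed to fit a Gaussian graphical model [3, 11]. No combinatorial characterization is known for $d\ge3$, and random graphs are a natural test case.

There are two evident obstructions. A $d$-rigid graph on $n>d$ vertices has minimum degree at least $d$, and it has at least $dn-\binom{d+1}2$ edges. For $G(n,p)$, the second obstruction takes over when $np$ exceeds $C_*\log n$, where $C_*=2/(1-\log 2)$ [21]. It then restricts the dimension to about

$$d_*=n\bigl(1-\sqrt{1-p}\bigr).$$

Krivelevich, Lew and Michaeli [16] conjectured that $G(n,p)$ is rigid in dimension $(1-o(1))d_*$ with high probability whenever $np/\log n\to\infty$. Table 1 lists the strongest earlier results known to us. At $p=1/2$, for example, they give dimension about $0.219n$, against the conjectured $0.293n$.

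We approach the conjecture through regression. Du and Patil [8] show that, under an asymptotic freeness assumption, ridge regression with penalty $\lambda$ on a fraction $p$ of $N$ observations is equivalent to ridge regression with a larger penalty $\mu$ on all of them. The two fits have the same degrees of freedom $\mathsf{df}$, and

$$(1-\mathsf{df}/N)(1-\lambda/\mu)=1-p. \tag{1}$$

As $\lambda\to0$, this path leaves two possibilities. Either $\mu\to0$ and the subsample has nearly the rank of the full design, or $\mathsf{df}\approx pN$ and the sampled rows are nearly independent. For the rigidity matrix of the complete graph, this dichotomy is an approximate form of the conjecture.

The freeness assumption is not available here: the rows are sparse and dependent, and $p$ may tend to zero. We therefore prove the half of (1) that we need directly.

**Table 1.** The largest dimension in which $G(n,p)$ is rigid. Here $c>0$ is arbitrary and $c_0>0$ is a small constant.

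| Range | Dimension | Reference |
|---|---|---|
| $np\le(1-c)C_*\log n$ | the minimum degree | [21] |
| $C_*\log n\le np=o(\sqrt n)$ | $(1+o(1))d_*$ | [21] |
| $p=1/2$ | at least $(7/32-o(1))n$ | [14] |
| $np\gg\log n$ | at least $c_0np$ | [17] |
| $(1+c)C_*\log n\le np\le(1-c)n$ | $d_*+O_{\mathbb P}(d_*^{2/3})$ | **Theorem 4** |
| $(1+c)C_*\log n\le np\le n$ | $(1+o(1))d_*$ | **Corollary 5** |

### 1.1 Summary of results and paper outline

- *Paths for subsampled edges.* Section 3 gives a one-sided form of (1) that holds for every graph, dimension and positive penalty (Theorem 1). It determines the expected rank of the rigidity matrix within $O(nd^{2/3})$ (Theorem 2).

- *Rigidity and independence.* Section 4 shows that $G(n,p)$ is rigid slightly below dimension $d_*$ and has independent edges slightly above it (Theorem 4). This proves the conjecture (Corollary 5).

- *Statistical consequences.* We obtain the sharp number of random entries that identify a generic matrix of growing rank (Section 4.1), and the maximum likelihood threshold of $G(n,p)$ (Section 4.2).

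### 1.2 Related literature

*Rigidity of random graphs.* For fixed $d$, Lew, Nevo, Peled and Raz [19] proved that the random graph process becomes $d$-rigid when its minimum degree reaches $d$. They show that the closure of the graph is dense, find a large rigid part, and absorb the remaining vertices. We use their scheme in our last step. Our contribution is the rank estimate that lets it start at the edge-counting bound. Growing dimensions are studied in [14, 16, 17, 21].

*Completion and graphical models.* The link between rigidity and matrix completion is developed in [15, 23]. Sharp results for fixed rank appear in [12], and sampling bounds of the right order for wide matrices appear in [22]. Maximum likelihood thresholds are related to rigidity in [3, 11].

*Subsampling and thresholds.* Equation (1) extends earlier equivalences for linear features [20]. Its ridgeless form agrees with the heuristic effective medium formula for diluted spring networks [10]. Combining a sharp transition with the derivative of the expected rank is the strategy of Kudekar et al. [18] for erasure codes. Their sharp transition comes from influence inequalities for Boolean functions. Ours comes from ridge regularization and a Gaussian placement of the vertices.

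## 2 Preliminaries

We treat two models together. In the *distance model*, the host graph is $\Gamma=K_n$. In the *completion model*, it is $\Gamma=K_{n,n}$. We identify spanning subgraphs with their edge sets and put $N=|\Gamma|$. The random graph $G_p$ keeps each edge of $\Gamma$ independently with probability $p$.

Give each vertex $i$ a position $x_i\in\mathbb R^d$ and a velocity $v_i\in\mathbb R^d$, and collect them as the rows of matrices $X$ and $V$. Define feature vectors $a_{ij}$ and $b_{ij}$ by

$$\langle a_{ij},V\rangle=x_j^\top v_i+x_i^\top v_j,\qquad \langle b_{ij},V\rangle=(x_i-x_j)^\top(v_i-v_j).$$

The *rigidity matrix* of $G\subseteq\Gamma$ has rows $(b_e)_{e\in G}$ in the distance model and rows $(a_e)_{e\in G}$ in the completion model. In the latter model, $X$ splits into two $n\times d$ blocks $X_1,X_2$, and the rows are the gradients of the observed entries of $X_1X_2^\top$.

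Let $\rho_d(G)$ be the maximum rank of this matrix over $X$, which is attained for generic $X$. For the host graph,

$$r_d:=\rho_d(\Gamma)=\begin{cases}dn-\binom{d+1}2,&\Gamma=K_n,\quad 0\le d\le n-1,\\ d(2n-d),&\Gamma=K_{n,n},\quad 0\le d\le n.\end{cases}$$

Put $p_d=r_d/N$. We call $G$ *$d$-rigid* if $\rho_d(G)=r_d$, and *$d$-independent* if $\rho_d(G)=|G|$. Rigidity passes to lower dimensions, as one sees by padding velocities with zeros. Independence passes to higher dimensions.

Let $d_{\rm rig}(G)$ be the largest dimension in which $G$ is rigid, and $d_{\rm ind}(G)$ the smallest in which it is independent. Since $r_{d_{\rm rig}}\le|G|\le r_{d_{\rm ind}}$ and $r_d$ is strictly increasing,

$$d_{\rm rig}(G)\le d_{\rm ind}(G). \tag{2}$$

In both models we run ridge regression on the features $a_e$. The positions are independent $\mathcal N(0,I_d/d)$ vectors, independent of the graph. For $\lambda>0$, define

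$$L_G=\sum_{e\in G}a_ea_e^\top,\qquad R_G=(L_G+\lambda I)^{-1},\qquad g_e(G)=a_e^\top R_{G\setminus e}\,a_e .$$

Thus $g_e$ is the leave-one-out prediction variance at $e$. Because $\langle a_{ij}+b_{ij},V\rangle=x_i^\top v_i+x_j^\top v_j$, the vectors $a_e+b_e$ in the distance model span at most $n$ dimensions. In both models, therefore,

$$\operatorname{tr}[L_GR_G]\le\operatorname{rank}L_G\le\rho_d(G)+n. \tag{3}$$

Write $\mathbb E_p$ for expectation over $X$ and $G=G_p$. The expected degrees of freedom are $\mathsf{df}(p)=\mathbb E_p\operatorname{tr}[L_GR_G]$. For $e\in G$, the Sherman–Morrison formula gives $a_e^\top R_Ga_e=g_e/(1+g_e)$. Since $\Gamma$ is edge-transitive and $g_e$ does not depend on whether $e\in G$,

$$1-\frac{\mathsf{df}(p)}{pN}=\mathbb E_p\Bigl[\frac1{1+g_e}\Bigr]. \tag{4}$$

## 3 Regularization paths for subsampled edges

We first restate (1) in terms of $g_e$. The equivalence behind (1) is $\lambda R_G\simeq\mu(L_\Gamma+\mu I)^{-1}$. Testing it against $L_\Gamma$ suggests defining the implicit penalty $\mu$ by

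$$\lambda\,\mathbb E_p\operatorname{tr}[L_\Gamma R_G]=\mu\,\mathsf{df}(p).$$

Separating sampled from unsampled edges gives

$$\frac\mu\lambda=1+\frac{(1-p)N\,\mathbb E_p[g_e]}{\mathsf{df}(p)}. \tag{5}$$

By (4) and (5), the path (1) is equivalent to the identity

$$\mathbb E_p[1+g_e]\cdot\mathbb E_p\bigl[(1+g_e)^{-1}\bigr]=1.$$

Jensen's inequality shows that this product is always at least one. Our first result gives the reverse inequality, up to a small factor and a small increase in the sampling rate.

**Theorem 1** (Path inequality). *Let $\Gamma$ be any finite simple graph, and let $e\in\Gamma$, $d\ge1$ and $\lambda>0$. Put $\kappa=2/(d\lambda)$. If $0<p<q<1$ and $\frac q{1-q}\ge \exp(\kappa)\frac p{1-p}$, then*

$$\mathbb E_q[1+g_e]\cdot\mathbb E_p\Bigl[\frac1{1+g_e}\Bigr]\le \exp(\kappa).$$

The error $\kappa$ depends on neither the number of vertices nor the sampling rate. Sparse and dense graphs can thus be handled at once, and the penalty may vanish as long as $d\lambda\to\infty$.

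Redundant edges force the second expectation to be large. Missing rank forces the first to be of order $1/\lambda$. Theorem 1 prevents both from happening together, and the choice $\lambda=d^{-2/3}$ gives the following bound.

**Theorem 2** (Rank of a random subgraph). *For each $c\in(0,1)$ there is a constant $C$ such that, in both models, for all $1\le d\le(1-c)n$ and $p\in[0,1]$,*

$$0\le\min\{pN,r_d\}-\mathbb E\rho_d(G_p)\le Cnd^{2/3}.$$

Above $p_d$, we can also identify the endpoint of the path.

**Proposition 3** (Prediction variance). *Fix $c\in(0,1)$. In both models, suppose that $d\to\infty$, $\lambda\to0$, $d\lambda\to\infty$ and $(1+c)p_d\le p\le1-c$. Then*

$$\mathsf{df}(p)=(1+o(1))r_d,\qquad \mathbb E_p[g_e]=\frac{p_d}{p-p_d}+o(1).$$

When $p/p_d$ stays bounded, (5) now gives $\lambda/\mu\sim(p-p_d)/(1-p_d)$. This is (1) with $\mathsf{df}=r_d$, and it has the form of the effective spring constant predicted in [10].

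## 4 Rigidity thresholds and statistical consequences

Theorem 2 still allows $O(nd^{2/3})$ nontrivial motions or redundant edges. Our main result removes all of them by changing the dimension slightly.

**Theorem 4** (Rigidity and independence). *Fix $c\in(0,1)$, and suppose that $(1+c)C_*\log n\le np\le(1-c)n$. There is a constant $C=C(c)$ such that, in both models and for each fixed $t\ge1$,*

$$\mathbb P\Bigl(d_*-td_*^{2/3}\le d_{\rm rig}(G_p)\le d_{\rm ind}(G_p)\le d_*+td_*^{2/3}\Bigr)\ge1-\frac Ct-o(1).$$

The constant $C_*$ cannot be lowered, because below it the minimum degree is smaller than $d_*$ by a constant factor [21]. Monotonicity extends the first-order conclusion to $p\to1$.

**Corollary 5** (The Krivelevich–Lew–Michaeli conjecture). *If $np\ge(1+c)C_*\log n$ for some fixed $c>0$, then*

$$\frac{d_{\rm rig}(G(n,p))}{n(1-\sqrt{1-p})}\longrightarrow1\quad\text{in probability}.$$

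### 4.1 Low-rank matrix completion

In the completion model, $d$-rigidity means that the observed entries of a generic rank-$d$ matrix have finitely many completions of that rank. Rigidity in one more dimension gives uniqueness, by a stress argument of the kind used in [6, 15, 23].

**Proposition 6** (Unique completion).

*(a) If $G\subseteq K_{n,n}$ is $(d+1)$-rigid, then a generic $n\times n$ matrix of rank $d$ is the only matrix of rank at most $d$ with its entries on $G$.*

*(b) Suppose that $d/\log n\to\infty$, $d\le(1-c)n$ and $\varepsilon d^{1/3}\to\infty$. If entries are observed independently with probability $p\ge(1+\varepsilon)d(2n-d)/n^2$, then the conclusion of (a) holds with probability tending to one.*

The rank-$d$ matrices form a manifold of dimension $d(2n-d)$, so the leading constant in (b) is optimal.

### 4.2 Maximum likelihood thresholds

Let $\operatorname{mlt}(G)$ be the smallest sample size for which the maximum likelihood estimator exists almost surely in the centered Gaussian graphical model on $G$.

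**Corollary 7** (Random graphical models). *Under the assumptions of Theorem 4,*

$$\operatorname{mlt}(G(n,p))=d_*+O_{\mathbb P}(d_*^{2/3}).$$

For example, a model on $n$ variables with a random half of all possible edges needs about $0.293n$ samples.

## 5 Limitations and outlook

We do not expect the exponent $2/3$ to be optimal. In particular, we do not prove that the random graph process becomes rigid at the exact moment when both obstructions disappear. Our error rate also requires $p$ to be bounded away from one.

Proposition 6 concerns identifiability and supplies no efficient recovery algorithm. Finally, the proof of Theorem 1 uses the linearity of the features in $X$, so tensor completion would require a further argument.

## References

1. R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete*, 1978.
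2. L. Asimow and B. Roth. The rigidity of graphs. *Trans. Amer. Math. Soc.*, 1978.
3. D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam and L. Theran. Maximum likelihood thresholds via graph rigidity. *Ann. Appl. Probab.*, 2024.
4. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. J. Brakensiek, M. Dhar, J. Gao, S. Gopi and M. Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. Preprint, 2024.
6. R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 2005.
7. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
8. J.-H. Du and P. Patil. Implicit regularization paths of weighted neural representations. arXiv:2408.15784, 2024.
9. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
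10. S. Feng, M. F. Thorpe and E. Garboczi. Effective-medium theory of percolation on central-force elastic networks. *Phys. Rev. B*, 1985.
11. E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 2018.
12. H. Hamaguchi and S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. Preprint, 2024.
13. T. Jordán. Extremal problems and results in combinatorial rigidity. *Hungarian–Japanese Symposium on Discrete Mathematics and Its Applications*, 2017.
14. T. Jordán, X. Liu and S. Villányi. Degree sum conditions for graph rigidity. Preprint, 2025.
15. F. J. Király, L. Theran and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *J. Mach. Learn. Res.*, 2015.
16. M. Krivelevich, A. Lew and P. Michaeli. Rigid partitions: from high connectivity to random graphs. *J. Combin. Theory Ser. B*, 2025.
17. M. Krivelevich, A. Lew and P. Michaeli. Combinatorial conditions for graph rigidity, with applications to random graphs. Preprint, 2026.
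18. S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory*, 2017.
19. A. Lew, E. Nevo, Y. Peled and O. E. Raz. Sharp threshold for rigidity of random graphs. *Bull. Lond. Math. Soc.*, 2023.
20. P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. *NeurIPS*, 2023.
21. Y. Peled and N. Peleg. On the rigidity of random graphs in high-dimensional spaces. Preprint, 2024.
22. D. Pimentel-Alarcón, N. Boston and R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Topics Signal Process.*, 2016.
23. A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.

---

# Appendix

**Organization.** Appendix A states the published results that we use. Appendices B and C prove the results of Sections 3 and 4, and each ends with its technical lemmas.

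**Notation.** The constants $C,c'>0$ depend only on $c$ and may change from line to line. We write $s_{\min}$ for the smallest singular value.

A *flex* of $G$ is a vector in the kernel of its rigidity matrix. It is *trivial* if it is also a flex of $\Gamma$. For generic $X$, the trivial flexes are $v_i=Sx_i+w$ with $S$ skew-symmetric in the distance model, and $(V_1,V_2)=(X_1S,-X_2S^\top)$ with $S$ arbitrary in the completion model.

The *closure* of $G$ is $\operatorname{cl}(G)=\{e\in\Gamma:\rho_d(G\cup e)=\rho_d(G)\}$. For generic $X$, the graphs $G$ and $\operatorname{cl}(G)$ have the same flexes.

## A Technical background

**Gaussian concentration** [4, Theorems 3.20 and 5.5]. Let $X$ have independent $\mathcal N(0,1/d)$ entries, and let $F$ be $\ell$-Lipschitz in the Frobenius norm. Then

$$\operatorname{Var}F(X)\le\ell^2/d,\qquad \mathbb E\exp\bigl(F(X)-\mathbb EF(X)\bigr)\le\exp\bigl(\ell^2/(2d)\bigr). \tag{6}$$

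**Smallest singular value** [7, Theorem II.13]. If this matrix is $n\times d$ with $d\le n$, then for $s>0$,

$$\mathbb P\bigl(\sqrt d\,s_{\min}(X)\le\sqrt n-\sqrt d-s\bigr)\le \exp(-s^2/2). \tag{7}$$

**Four functions theorem** [1]. Let $f_1,\dots,f_4$ be nonnegative functions on the subsets of a finite set. If $f_1(S)f_2(S')\le f_3(S\cup S')f_4(S\cap S')$ for all $S,S'$, then

$$\Bigl(\sum f_1\Bigr)\Bigl(\sum f_2\Bigr)\le\Bigl(\sum f_3\Bigr)\Bigl(\sum f_4\Bigr).$$

**Maximum likelihood thresholds.** The following facts are used only for Corollary 7.

- If $G$ is $d$-independent, then $\operatorname{mlt}(G)\le d+1$ [11].
- If $G$ is $(d+1)$-rigid, then it is globally $d$-rigid, meaning that its edge lengths determine a generic placement in $\mathbb R^d$ up to congruence [13].
- If $G$ is globally $d$-rigid and has at least $d+2$ vertices, then $\operatorname{mlt}(G)\ge d+2$ [3].

## B Proofs in Section 3

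### B.1 Proof of Theorem 1

For $S\subseteq\Gamma\setminus e$, let $h(S)=\mathbb E_X\log(1+g_e(S))$. Lemma 8(a) and (6) give

$$\mathbb E_X\bigl[(1+g_e(S))^{\pm1}\bigr]\le\exp\bigl(\kappa/2\pm h(S)\bigr). \tag{8}$$

By Lemma 8(b), adding an edge lowers $h$ by an amount in $[0,\kappa]$. Hence, for all $S,S'\subseteq\Gamma\setminus e$,

$$h(S)\le h(S\cup S')+\kappa|S'\setminus S|\le h(S')+\kappa|S'\setminus S|.$$

Let $w_p$ be the probability mass function of $G_p\setminus e$. The assumption on $p$ and $q$ implies

$$\frac{w_q(S\cup S')\,w_p(S\cap S')}{w_q(S)\,w_p(S')}=\Bigl(\frac{q(1-p)}{p(1-q)}\Bigr)^{|S'\setminus S|}\ge\exp\bigl(h(S)-h(S')\bigr).$$

The four functions theorem therefore applies to $w_q\exp(h)$, $w_p\exp(-h)$, $w_q$ and $w_p$. It gives $\mathbb E_q[\exp(h)]\,\mathbb E_p[\exp(-h)]\le1$. Combining this with (8) proves the theorem. ∎

### B.2 Proof of Theorem 2

The first inequality holds because $\rho_d(G)\le\min\{|G|,r_d\}$. For the second, we may assume that $n$ is large in terms of $c$.

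Let $\varphi(p)=\mathbb E\rho_d(G_p)$. An edge raises the rank by zero or one, so $0\le\varphi'\le N$. Thus $\min\{pN,r_d\}-\varphi(p)$ is largest at $p=p_d$, and it suffices to bound

$$D:=r_d-\varphi(p_d).$$

Take $\lambda=d^{-2/3}$, so that $\kappa=2d^{-1/3}\le2$. Choose $q$ with odds $\exp(\kappa)$ times those of $p_d$. Since $r_d\le2nd$,

$$\varphi(q)-\varphi(p_d)\le(q-p_d)N\le(\exp(\kappa)-1)r_d\le C_1nd^{2/3}$$

for an absolute constant $C_1$. We may assume that $D\ge2(2n+C_1nd^{2/3})$, as otherwise there is nothing to prove.

By (3) and (4),

$$\mathbb E_{p_d}\Bigl[\frac1{1+g_e}\Bigr]\ge\frac{D-n}{r_d}\ge\frac D{4nd}.$$

By Lemma 9 and (3), every $G$ satisfies

$$\lambda\sum_{e\in\Gamma}g_e(G)\ge\sigma(X)\bigl(r_d-2n-\rho_d(G)\bigr).$$

The two factors on the right are independent when $G=G_q$, and $\mathbb E\sigma(X)\ge c'n/d$. Using $N\le n^2$, we obtain

$$\mathbb E_q[g_e]\ge\frac{c'n}{\lambda dN}\bigl(r_d-2n-\varphi(q)\bigr)\ge\frac{c'D}{2\lambda nd}.$$

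Multiplying the two lower bounds and applying Theorem 1 gives $D^2\le C\lambda n^2d^2$. Hence $D\le Cnd^{2/3}$. ∎

### B.3 Proof of Proposition 3

Here $\kappa\to0$ and $r_d\ge nd/2$. Also, $p_d\le1-c$ implies $d\le(1-\sqrt c)n$.

Choose $p'$ with odds $\exp(-\kappa)$ times those of $p$, so that $p'\sim p$. By (3), both $\mathsf{df}(p')$ and $\mathsf{df}(p)$ are at most $r_d+n=(1+o(1))r_d$. Theorem 1 and (4) give

$$\mathbb E_p[1+g_e]\le\frac{\exp(\kappa)}{1-\mathsf{df}(p')/(p'N)}\le\frac p{p-p_d}+o(1).$$

In particular, $\mathbb E_p[g_e]=O(1)$. Applying Lemma 9 on the event $\sigma(X)\ge c'n/d$, whose probability tends to one, yields

$$\mathsf{df}(p)\ge(1-o(1))(r_d-n)-\frac{\lambda dN}{c'n}\,\mathbb E_p[g_e]=(1-o(1))r_d.$$

Finally, Jensen's inequality and (4) give the matching lower bound

$$\mathbb E_p[1+g_e]\ge\Bigl(1-\frac{\mathsf{df}(p)}{pN}\Bigr)^{-1}=\frac p{p-p_d}+o(1).\qquad∎$$

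### B.4 Technical lemmas

The first lemma takes the place of the freeness assumption. It shows that, after averaging over positions, no single edge has much effect on the prediction variance of another.

**Lemma 8** (Small influence of each edge). *Let $S\subseteq\Gamma\setminus e$ and $\ell=\sqrt{2/\lambda}$.*

*(a) The function $X\mapsto\log(1+g_e(S))$ is $\ell$-Lipschitz.*

*(b) For every edge $f\notin S\cup e$, we have $0\le h(S)-h(S\cup f)\le\ell^2/d=\kappa$.*

*Proof.* For an edge set $E$, let $A=A(X)$ have rows $(a_k)_{k\in E}$, and put

$$\Sigma=I+AA^\top/\lambda,\qquad T=\Sigma^{-1}.$$

For $z\in\mathbb R^E$, we have $A^\top z=\Omega(z)X$, where $\Omega(z)$ is the adjacency matrix with edge weights $z$. Note that $\|\Omega(z)\|_F=\sqrt2\|z\|$.

Move $X$ along a line at unit speed, and denote derivatives by dots. Then $\|\dot A^\top z\|\le\sqrt2\|z\|$, so

$$|z^\top\dot\Sigma z|\le\frac{2\sqrt2}\lambda\|z\|\,\|A^\top z\|\le\ell\Bigl(\|z\|^2+\frac{\|A^\top z\|^2}\lambda\Bigr)=\ell\,z^\top\Sigma z.$$

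Since $\dot T=-T\dot\Sigma T$, it follows that

$$|z^\top\dot Tz|\le\ell\,z^\top Tz\quad\text{for all }z. \tag{9}$$

*Part (a).* For $e\in E$, the Schur complement formula gives $1/T_{ee}=1+g_e(E)$. Take $E=S\cup e$, and apply (9) to the coordinate vector $\mathbf 1_e$.

*Part (b).* Take $E=S\cup\{e,f\}$, and define

$$\tau=\frac{T_{ef}}{\sqrt{T_{ee}T_{ff}}}\in(-1,1),\qquad u=\operatorname{artanh}\tau.$$

Deleting row and column $f$ from $\Sigma$ changes the $(e,e)$ entry of its inverse to $T_{ee}-T_{ef}^2/T_{ff}=T_{ee}(1-\tau^2)$. Consequently,

$$\log\frac{1+g_e(S)}{1+g_e(S\cup f)}=-\log(1-\tau^2)=2\log\cosh u\in[0,u^2]. \tag{10}$$

We show that $u$ is $\ell$-Lipschitz and has mean zero. At a given point on the line, set $z_\pm=\mathbf 1_e/\sqrt{T_{ee}}\pm\mathbf 1_f/\sqrt{T_{ff}}$ and

$$\alpha=\frac12\Bigl(\frac{\dot T_{ee}}{T_{ee}}+\frac{\dot T_{ff}}{T_{ff}}\Bigr),\qquad\beta=\frac{\dot T_{ef}}{\sqrt{T_{ee}T_{ff}}}.$$

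Then $\dot\tau=\beta-\tau\alpha$, and

$$2\dot u=\frac{2(\beta-\tau\alpha)}{1-\tau^2}=\frac{\alpha+\beta}{1+\tau}-\frac{\alpha-\beta}{1-\tau}=\frac{z_+^\top\dot Tz_+}{z_+^\top Tz_+}-\frac{z_-^\top\dot Tz_-}{z_-^\top Tz_-}.$$

By (9), $|\dot u|\le\ell$.

Now choose a vertex $i$ that belongs to exactly one of $e$ and $f$, and replace $x_i$ by $-x_i$. This preserves the law of $X$. It sends each $a_k$ to $\epsilon_kJa_k$, where $J$ is the orthogonal map that negates row $i$, and the sign $\epsilon_k$ is $-1$ exactly when $i\in k$. Thus $T_{kk'}$ is multiplied by $\epsilon_k\epsilon_{k'}$, and $u$ changes sign.

It follows that $\mathbb E_Xu=0$, so (6) gives $\mathbb E_Xu^2\le\ell^2/d$. Taking expectations in (10) proves (b). ∎

Let $\sigma(X)=s_{\min}(X)^2$ in the distance model, and $\sigma(X)=\min_{j=1,2}s_{\min}(X_j)^2$ in the completion model.

**Lemma 9** (Missing degrees of freedom). *For every $G\subseteq\Gamma$,*

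$$\lambda\sum_{e\in\Gamma}g_e(G)\ge\sigma(X)\bigl(r_d-n-\operatorname{tr}[L_GR_G]\bigr).$$

*If $d\le(1-c)n$, then $\sigma(X)\ge c^2n/(16d)$ with probability at least $1-2\exp(-c^2n/32)$.*

*Proof.* We first find a subspace of dimension at least $r_d-n$ on which $\langle V,L_\Gamma V\rangle\ge\sigma\|V\|_F^2$.

In the distance model, require that $X^\top V$ be symmetric and that $x_i^\top v_i=0$ for all $i$. This leaves dimension at least $nd-\binom d2-n\ge r_d-n$. The matrix $XV^\top+VX^\top$ then has zero diagonal, so

$$\langle V,L_\Gamma V\rangle=\tfrac12\|XV^\top+VX^\top\|_F^2=\|VX^\top\|_F^2+\operatorname{tr}[(X^\top V)^2]\ge\sigma\|V\|_F^2.$$

In the completion model, require that $X_1^\top V_1=0$. This leaves dimension at least $2nd-d^2=r_d$, and

$$\langle V,L_\Gamma V\rangle=\|V_1X_2^\top+X_1V_2^\top\|_F^2=\|V_1X_2^\top\|_F^2+\|X_1V_2^\top\|_F^2\ge\sigma\|V\|_F^2.$$

By the min–max principle, the spectral projection $\Pi$ of $L_\Gamma$ onto $[\sigma,\infty)$ has rank at least $r_d-n$. Moreover, $L_\Gamma\succeq\sigma\Pi$ and $g_e(G)\ge a_e^\top R_Ga_e$. Therefore

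$$\lambda\sum_{e\in\Gamma}g_e(G)\ge\lambda\operatorname{tr}[L_\Gamma R_G]\ge\sigma\operatorname{tr}[\Pi(I-L_GR_G)]\ge\sigma\bigl(r_d-n-\operatorname{tr}[L_GR_G]\bigr).$$

The probability bound follows from (7) with $s=c\sqrt n/4$, since $\sqrt n-\sqrt d\ge c\sqrt n/2$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4

Since $d_*=np/(1+\sqrt{1-p})$, we have

$$\frac{np}2\le d_*\le\frac{np}{1+\sqrt c},\qquad d_*\le(1-\sqrt c)n. \tag{11}$$

Put $d_-=\lceil d_*-td_*^{2/3}\rceil$ and $d_+=\lfloor d_*+td_*^{2/3}\rfloor$. Both are asymptotic to $d_*$. By (2), it suffices to prove $d_-$-rigidity and $d_+$-independence, each with probability at least $1-C/t-o(1)$. Throughout, $\eta>0$ is a sufficiently small constant depending on $c$, and $n$ is large.

*Density of the closure.* For $d\in\{d_-,d_+\}$, let $\pi_d(s)=\mathbb P(e\in\operatorname{cl}(G_s\setminus e))$. This function is nondecreasing. With $\varphi$ and $D$ as in Appendix B.2,

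$$\varphi'(s)=\sum_{e\in\Gamma}\mathbb E\bigl[\rho_d(G_s\cup e)-\rho_d(G_s\setminus e)\bigr]=N(1-\pi_d(s)).$$

Since $\varphi(0)=0$ and $\varphi(1)=r_d=p_dN$, Theorem 2 gives

$$\int_0^{p_d}\pi_d(s)\,ds=\int_{p_d}^1(1-\pi_d(s))\,ds=\frac DN\le\frac{Cd_*^{2/3}}n. \tag{12}$$

Let $P(x)=1-(1-x/n)^2$. Then $P(d_*)=p$, and $P(d)\le p_d\le P(d+1)$ in both models. Also, $P'(x)\ge\sqrt c/n$ for $x\le(1-\sqrt c/2)n$. Hence $p-p_{d_-}$ and $p_{d_+}-p$ are both at least $c'td_*^{2/3}/n$. Monotonicity and (12) now yield

$$1-\pi_{d_-}(p)\le C/t,\qquad\pi_{d_+}(p)\le C/t. \tag{13}$$

*Rigidity.* Let $d=d_-$. By (13) and Markov's inequality, $\operatorname{cl}(G_p)$ misses at most $\eta^2N$ edges of $\Gamma$, except with probability $C/(\eta^2t)$. Assume this event and the conclusions of Lemma 11.

At most $\eta n$ vertices, on each side in the completion model, are incident to more than $\eta n$ missing edges. Remove these vertices, and in the completion model remove more if needed to balance the sides. The remaining set $U$ spans a copy of $K_m$ or $K_{m,m}$ in $\Gamma$, with $m\ge(1-\eta)n$. By (11) and Lemma 10 with $\Delta=\eta n$, the graph induced by $\operatorname{cl}(G_p)$ on $U$ is $d$-rigid.

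Let $X$ be generic, and let $V$ be a flex of $G_p$. It is also a flex of the closure, so it is trivial on $U$. After subtracting a trivial flex, we may assume that $V$ vanishes on $U$.

The set $B=\{i:v_i\ne0\}$ then has at most $2\eta n$ elements. If it is nonempty, Lemma 11(a) gives a vertex $i\in B$ with at least $d$ neighbors $j\notin B$. For each such $j$, the vector $v_i$ is orthogonal to $x_i-x_j$ in the distance model, or to $x_j$ in the completion model. These vectors span $\mathbb R^d$, so $v_i=0$, a contradiction. Thus $V=0$, and $G_p$ is $d$-rigid.

*Independence.* Let $d=d_+$, and suppose that $G_p$ contains a minimal dependent edge set $H$. At each vertex $i$ of $H$, the dependence gives a nontrivial linear relation among the vectors $x_i-x_j$, or $x_j$, with $ij\in H$. By genericity, $H$ has minimum degree at least $d+1>np/2$.

By Lemma 11(b), $H$ has more than $\eta n$ vertices, and hence at least $\eta pN/4$ edges. Each of these edges $e$ belongs to $G_p$ and to $\operatorname{cl}(G_p\setminus e)$. The expected number of edges with this property is $pN\pi_d(p)$. By Markov's inequality and (13), $G_p$ is dependent with probability at most $4C/(\eta t)+o(1)$. ∎

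### C.2 Proof of Corollary 5

By passing to subsequences, we may assume that $p$ is bounded away from one or that $p\to1$. Theorem 4 covers the first case.

In the second case, $d_*\sim n$. For every fixed $\delta\in(0,1)$, we can couple $G(n,p)$ to contain $G(n,1-\delta)$ for large $n$. Theorem 4 then gives

$$n\ge d_{\rm rig}(G(n,p))\ge(1-2\sqrt\delta)n$$

with probability tending to one. Let $\delta\to0$. ∎

### C.3 Proof of Proposition 6

*Part (a).* We work over $\mathbb C$. This suffices because the real rank-$d$ matrices are Zariski dense in the irreducible variety $\mathcal M$ of complex matrices of rank at most $d$.

Let $\Phi$ record the entries on $G$, and let $\mathcal Y$ be the Zariski closure of $\Phi(\mathcal M)$. Since $G$ is $d$-rigid, $\dim\mathcal Y=\dim\mathcal M=r_d$. The points $M\in\mathcal M$ that have rank below $d$, or at which $\Phi$ is not injective on the tangent space $\mathcal T_M$, lie in a proper subvariety $\mathcal Z$. For generic $M$, the point $\Phi(M)$ is a smooth point of $\mathcal Y$ outside $\Phi(\mathcal Z)$.

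Fix such an $M$, and let $M'\in\mathcal M$ satisfy $\Phi(M')=\Phi(M)$. Then $M'\notin\mathcal Z$, so $\Phi(\mathcal T_M)$ and $\Phi(\mathcal T_{M'})$ both equal the tangent space of $\mathcal Y$. Their common annihilator is

$$\mathcal S=\{\Omega\text{ supported on }G:\ M^\top\Omega=0,\ \Omega M^\top=0\}.$$

It has dimension $|G|-r_d$, and its elements satisfy the same equations with $M'$ in place of $M$.

For generic $y_1,y_2\in\mathbb C^n$, consider the map $\Omega\mapsto(\Omega y_2,\Omega^\top y_1)$ on $\mathcal S$. Its kernel is the corresponding annihilator for the generic rank-$(d+1)$ matrix $M+y_1y_2^\top$. Since $G$ is $(d+1)$-rigid, the image has dimension

$$r_{d+1}-r_d=2(n-d)-1.$$

The image lies in $W_1\times W_2$, where $W_1=\ker M^\top\cap\ker M'^\top$ and $W_2=\ker M\cap\ker M'$. It also satisfies $y_1^\top w_1=y_2^\top w_2$, which is a nontrivial equation on $W_1\times W_2$ for generic $y_1,y_2$. Therefore $\dim W_1+\dim W_2\ge2(n-d)$.

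Each summand is at most $n-d$, so $M$ and $M'$ have the same row and column spaces. Thus $M'-M\in\mathcal T_M\cap\ker\Phi=\{0\}$.

*Part (b).* By monotonicity, we may assume that $\varepsilon\to0$ and $p=(1+\varepsilon)p_d$. Then $d_*\sim d$, and the assumptions of Theorem 4 hold for some constant. Since $P'\le2/n$ and $p_d\ge d/n$,

$$d_*-d\ge\varepsilon d/2\gg d_*^{2/3}.$$

Hence $G_p$ is $(d+1)$-rigid with probability tending to one, and (a) applies. ∎

### C.4 Proof of Corollary 7

When $d_{\rm rig}(G)\ge2$, the three facts at the end of Appendix A give

$$d_{\rm rig}(G)+1\le\operatorname{mlt}(G)\le d_{\rm ind}(G)+1.$$

The result follows from Theorem 4. ∎

### C.5 Technical lemmas

Sharper minimum degree conditions are known in small dimensions [14], but we need one that remains useful for $d>n/2$. The proof uses the duality between rigidity and tensor products described in [5], together with standard dimension counting for semialgebraic sets [9].

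**Lemma 10** (Nearly complete graphs are rigid). *Let $m\ge d+3$. Suppose that $G$ is obtained from $K_m$ or $K_{m,m}$ by deleting at most $\Delta$ edges at each vertex, where*

$$\Delta<\frac{3(m-d-2)^2}{32m}.$$

*Then $G$ is $d$-rigid in the corresponding model.*

*Proof.* Let $F\subseteq\{1,\dots,m\}^2$ be the matrix positions of the deleted edges, with both orders included in the distance model. Put $k=\lfloor(m-d-1)/2\rfloor$ in the distance model and $k=m-d$ in the completion model. In either case, $\Delta<3k^2/(8m)$.

We claim that generic $Z_1,Z_2\in\mathbb R^{m\times k}$ have the following property:

$$M\text{ is supported on }F\ \text{ and }\ Z_1^\top MZ_2=0\quad\Longrightarrow\quad M=0. \tag{14}$$

A matrix of rank $s\ge1$ is a rational function of the $s$ rows and $s$ columns through any invertible $s\times s$ submatrix. Hence the rank-$s$ matrices supported on $F$ form a semialgebraic set of dimension at most $2s\Delta$.

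Fix one such matrix $M$, and let $b=\min\{s,k\}$. For $0\le j\le b$, the condition $\operatorname{rank}(Z_1^\top M)=j$ has codimension $(s-j)(k-j)$. Given such a $Z_1$, the equation $Z_1^\top MZ_2=0$ imposes $jk$ independent linear conditions on $Z_2$. The total codimension is at least

$$(b-j)(k-j)+jk=bk-j(b-j)\ge\frac34bk\ge\frac{3sk^2}{4m}>2s\Delta.$$

The triples $(M,Z_1,Z_2)$ that violate (14) therefore form a set of dimension less than $2mk$. So does its projection onto the pairs $(Z_1,Z_2)$, which proves the claim.

*Completion model.* Let the columns of $X_j$ form a basis of $\ker Z_j^\top$. For a flex $V$ of $G$, the matrix $M=V_1X_2^\top+X_1V_2^\top$ satisfies the hypotheses of (14). Thus $M=0$, and $V$ is a flex of $K_{m,m}$. Since $X_1$ and $X_2$ have full column rank, the rigidity matrix of $G$ has rank $d(2m-d)$.

*Distance model.* Extend $[Z_1,Z_2]$, if necessary, to a generic matrix $Z$ with $m-d-1$ columns. There is a vector $w\in\ker Z^\top$ with no zero entry. Replacing $Z$ by $\operatorname{diag}(w)Z$ preserves (14) and ensures that $Z^\top\mathbf 1=0$.

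Choose $X$ so that the columns of $[\mathbf 1,X]$ form a basis of $\ker Z^\top$. For a flex $V$ of $G$, put $M_{ij}=(x_i-x_j)^\top(v_i-v_j)$ and $y_i=x_i^\top v_i$. Then

$$M=y\mathbf 1^\top+\mathbf 1y^\top-XV^\top-VX^\top$$

satisfies the hypotheses of (14). Thus $M=0$, and $V$ is a flex of $K_m$. The points $x_i$ affinely span $\mathbb R^d$, so the rigidity matrix of $G$ has rank $dm-\binom{d+1}2$. ∎

**Lemma 11** (Small vertex sets). *Under the assumptions of Theorem 4, for all sufficiently small $\eta>0$ depending on $c$, the following hold with probability tending to one.*

*(a) Every nonempty set $B$ of at most $2\eta n$ vertices contains a vertex with more than $d_*$ neighbors outside $B$.*

*(b) Every nonempty set $B$ of at most $\eta n$ vertices spans fewer than $|B|np/4$ edges.*

*Proof. Part (a).* For fixed $B$, the numbers of neighbors outside $B$ are independent binomial variables, each with mean at least $\xi=(1-2\eta)np$. For small $\eta$, (11) gives $d_*/\xi\le1-c'$. By the Chernoff bound, each variable is at most $d_*$ with probability at most

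$$\exp\bigl(-\xi\,\psi(d_*/\xi)\bigr),\qquad\psi(x)=1-x+x\log x.$$

If $p\le n^{-1/2}$, then $d_*/(np)=1/2+o(1)$. Since $\psi(1/2)=1/C_*$, we have $\xi\psi(d_*/\xi)\ge(1+c/2)\log n$ for small $\eta$ and large $n$. If $p>n^{-1/2}$, then $\xi\psi(d_*/\xi)\ge c'\sqrt n$, so the same bound holds. The failure probability is therefore at most

$$\sum_{b\ge1}\bigl(2n\cdot n^{-1-c/2}\bigr)^b=o(1).$$

*Part (b).* Take $\eta\le1/(4\mathrm e)$, where $\mathrm e$ is Euler's number. A fixed set of $b\le\eta n$ vertices spans at least $bnp/4$ edges with probability at most $(2\mathrm eb/n)^{bnp/4}$, again by the Chernoff bound. There are at most $(2\mathrm en/b)^b$ such sets. The failure probability is therefore at most

$$\sum_{1\le b\le\eta n}\Bigl[4\mathrm e^2(2\mathrm eb/n)^{np/4-1}\Bigr]^b\le\sum_{b\ge1}\bigl[4\mathrm e^2\,2^{1-np/4}\bigr]^b=o(1).\qquad∎$$
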